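\documentclass[letterpaper,twocolumn,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\hth}{\hat\theta}

\begin{document}

\title{Frequentist, Bayesian and MDL Inference\\ Coincide on Symmetric Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a 1-dimensional exponential family, one-sided $p$-values are posterior
probabilities only if the family is Gaussian or Gamma. We solve the
corresponding problem in every dimension. A one-sided question may be asked
along a ray or about a half-space. In both cases the frequentist and the
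Bayesian answers agree for all large sample sizes if and only if the prior
is Jeffreys' prior and the family is a product of a Gaussian location family
and Wishart families on symmetric cones. Asymptotic agreement already forces
this conclusion. The minimum description length (MDL) predictor is then
automatically Bayesian, so all three approaches coincide. If only divergence
balls are compared, the classification is unchanged among Gaussian
concentration models but fails in general: in every dimension $d\ge5$ the
three approaches agree on such balls in a family that is not self-conjugated
and has no transitive symmetry group.
\end{abstract}

\section{Introduction}

We want to know for which models it does not matter whether one is a
frequentist, a Bayesian or a user of the MDL principle. For 1-dimensional
exponential families the answer is known. Lindley \cite{Lindley} showed that
one-sided confidence bounds are Bayesian credible bounds only for the
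Gaussian location family and the Gamma families. Bartlett et al.\
\cite{Bartlett} showed that the conditional normalized maximum likelihood
predictor (CNML) is Bayesian only for these families and the
Poisson-exponential family. Harremo\"es \cite{Harremoes} related the second
result to exact saddle point approximations. He traced the agreement of all
three approaches to the fact that the Gaussian and Gamma families are
self-conjugated, and he left higher dimensions open.

In higher dimensions, exact agreement between frequentist and Bayesian
inference has mainly been obtained from group invariance \cite{Severini}.
Veronese and Melilli \cite{Veronese} characterized the conditionally
reducible families in which a step-by-step fiducial distribution is a
reference posterior. Letac \cite{Letac} noted that Wishart families are
self-conjugated. Here we assume no group and no factorization. The symmetry
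comes out as a conclusion.

Let $(P_\theta)$ be a steep natural exponential family on $\RR^d$ with
\[
\frac{\mathrm{d}P_\theta}{\mathrm{d}\lambda}(x)=\exp(\theta\cdot x-A(\theta)),
\]
where $\lambda$ is not concentrated on a hyperplane. Let $\Theta$ be the
interior of the set where $A$ is finite, and put $M=\nabla A(\Theta)$. The
co-variance matrix is $V(\theta)=A''(\theta)$, and Jeffreys' prior has
density $J=|V|^{1/2}$. We assume that under each $P_\theta$ the average
$\bar X_n$ of $n$ observations has a bounded Lebesgue density for some $n$.
It then has a continuous density $f_{n,\theta}$ for all large $n$. As in
\cite{Harremoes} we write $\tau$ for $2\pi$.

An observed average $x\in M$ gives the maximum likelihood estimate $\hth$,
defined by $\nabla A(\hth)=x$. With $A^*$ the convex conjugate of $A$, the
information divergence of $P_{\hth}$ from $P_\theta$ is
\[
D(x,\theta)=A^*(x)-\theta\cdot x+A(\theta).
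\]
A \emph{prior} is a positive continuous function $\pi$ on $\Theta$, not
necessarily integrable. The posterior density $\pi_n(\theta'\mid x)$ is
proportional to $e^{-nD(x,\theta')}\pi(\theta')$ on $\Theta$ and is zero
elsewhere. We only consider priors for which each posterior integral below
is finite for some $n$, and hence for all larger $n$.

By a \emph{pair} we mean an average $x\in M$ together with a hypothetical
value $\theta\in\Theta$ different from $\hth$. For a pair we put
\[
\mu=\nabla A(\theta),\qquad \xi=x-\mu,\qquad \zeta=\hth-\theta .
\]
\emph{Wald's statistic} and \emph{Rao's score statistic}, per observation,
are
\[
W=\zeta\cdot V(\hth)\zeta,\qquad R=\xi\cdot V(\theta)^{-1}\xi .
\]

There are two natural ways to be one-sided in $\RR^d$. The first is to
condition on the direction of the deviation. This gives the
\emph{directional $p$-value} \cite{FraserMassam,Skovgaard,Davison} and its
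Bayesian counterpart,
\begin{align*}
p_n&=\frac{\int_1^\infty f_{n,\theta}(\mu+t\xi)\,t^{d-1}\dd t}
          {\int_0^\infty f_{n,\theta}(\mu+t\xi)\,t^{d-1}\dd t},\\
q_n&=\frac{\int_1^\infty \pi_n(\hth-t\zeta\mid x)\,t^{d-1}\dd t}
          {\int_0^\infty \pi_n(\hth-t\zeta\mid x)\,t^{d-1}\dd t}.
\end{align*}
The variable $p_n$ is uniformly distributed under $P_\theta$, and $q_n$ is
uniformly distributed under the posterior. Hence
$\{\theta\mid p_n\ge\varepsilon\}$ is an exact \emph{confidence region} and
$\{\theta\mid q_n\ge\varepsilon\}$ is an exact \emph{credible region}. The
identity $p_n=q_n$ says that these regions are the same at every level.

The second way is to use half-spaces. Put
\begin{align*}
\bar p_n&=P_\theta\big(\zeta\cdot(\bar X_n-x)\ge0\big),\\
\bar q_n&=\int_{\xi\cdot(\theta'-\theta)\le0}\pi_n(\theta'\mid x)\dd\theta'.
\end{align*}
Here $\bar p_n$ is the significance level of the Neyman--Pearson test of
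$\theta$ against the fixed alternative $\hth$. The number $\bar q_n$ is the
posterior probability of the half-space in which $\theta$ is the most likely
parameter. For $d=1$ the identity $\bar p_n=\bar q_n$ is Lindley's
condition.

Given $m$ observations, the CNML predictor \cite{Rissanen} assigns to the
next $n-m$ observations a density proportional to the maximized likelihood
of all $n$. It is governed by
\begin{equation}\label{eq:Z}
Z_n(x)=\int_\Theta e^{-nD(x,\theta)}J(\theta)\dd\theta ,
\end{equation}
which is the ratio between the marginal likelihood under Jeffreys' prior and
the maximized likelihood. If $Z_n$ is constant, these two are proportional,
so CNML is Bayesian prediction with Jeffreys' prior. Conversely, if the two
predictors agree for all $n>m$, then $Z_n$ is constant for $n>m$
\cite[Lem.~2]{Harremoes}.

We call the family \emph{self-conjugated} if $A^*-A\circ T$ is affine for
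some affine bijection $T$ that maps $M$ onto $\Theta$. We call it
\emph{Gaussian-Wishart} if, after an affine bijection of the sample space,
it is a product of a Gaussian location family and finitely many Wishart
families on irreducible symmetric cones. Either type of factor may be
absent. These families are listed in Section~\ref{sec:W}.

\section{Main results}

The first lemma measures the disagreement between the two approaches. Its
proof uses standard leading-order tail approximations
\cite{BahadurRao,Skovgaard}. For $d=1$ the appearance of $W$ and $R$ in the
frequentist and Bayesian tail formulas is well known \cite{Reid}.

\begin{lem}\label{lem:ratio}
Put $\omega=\pi/J$. For every pair,
\begin{align*}
\lim_{n\to\infty}\frac{p_n}{q_n}
 &=\frac{\omega(\hth)}{\omega(\theta)}\Big(\frac RW\Big)^{d/2},\\
\lim_{n\to\infty}\frac{\bar p_n}{\bar q_n}
 &=\frac{\omega(\hth)}{\omega(\theta)}\Big(\frac RW\Big)^{1/2}.
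\end{align*}
\end{lem}

\begin{IEEEproof}
Write $D=D(x,\theta)$, $\kappa=\xi\cdot\zeta>0$ and
$c=\int_0^\infty e^{-s^2/2}s^{d-1}\dd s$. Let $g_n$ be the density of
$\sqrt n(\bar X_n-\mu)$ under $P_\theta$, and let $g$ be the limiting
Gaussian density. The local limit theorem \cite[Thm.~19.2]{BR} gives
\[
\sup_y\,(1+|y|^{d+1})\,|g_n(y)-g(y)|\to0 .
\]
The same holds for the density $\hat g_n$ of $\sqrt n(\bar X_n-x)$ under
$P_{\hth}$. We also have
\begin{equation}\label{eq:tilt}
f_{n,\theta}(y)=e^{-nD}e^{-n\zeta\cdot(y-x)}f_{n,\hth}(y).
\end{equation}

The denominator of $p_n$ is
\[
\int_0^\infty g_n(s\xi)s^{d-1}\dd s\to\frac{c}{\tau^{d/2}J(\theta)R^{d/2}} .
\]
By (\ref{eq:tilt}) and the substitution $t=1+s/n$, the numerator is
$e^{-nD}n^{d/2-1}$ times
\[
\int_0^\infty e^{-\kappa s}\hat g_n\Big(\frac{s\xi}{\sqrt n}\Big)
\Big(1+\frac sn\Big)^{d-1}\dd s\to\frac{1}{\kappa\tau^{d/2}J(\hth)} .
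\]
Therefore
\begin{equation}\label{eq:p}
p_n\sim\frac{e^{-nD}n^{d/2-1}}{c\kappa}\cdot\frac{J(\theta)}{J(\hth)}R^{d/2}.
\end{equation}

The function $h(t)=D(x,\hth-t\zeta)$ is strictly convex. It satisfies
$h(0)=h'(0)=0$, $h''(0)=W$, $h(1)=D$ and $h'(1)=\kappa$. Laplace's method at
$t=1$ for the numerator and at $t=0$ for the denominator gives
\begin{equation}\label{eq:q}
q_n\sim\frac{e^{-nD}\pi(\theta)/(n\kappa)}{c\,\pi(\hth)(nW)^{-d/2}} .
\end{equation}
The first limit follows from (\ref{eq:p}) and (\ref{eq:q}).

Under $P_{\hth}$ the density of $\sqrt n\,\zeta\cdot(\bar X_n-x)$ converges
uniformly to a centered Gaussian density with variance $W$. Hence
(\ref{eq:tilt}) gives
\[
\bar p_n\sim e^{-nD}(\tau nW)^{-1/2}.
\]
For $\bar q_n$ we use the identity
\[
D(x,\theta')=D+D(\mu,\theta')-\xi\cdot(\theta'-\theta).
\]
It shows that on the half-space the minimum is attained only at the boundary
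point $\theta$. We apply Laplace's method on the scale $1/n$ across the
boundary and $1/\sqrt n$ along it. The integral of
$e^{-nD(x,\theta')}\pi(\theta')$ over the half-space is asymptotic to
\[
e^{-nD}\,\omega(\theta)(\tau/n)^{d/2}(\tau nR)^{-1/2}.
\]
The integral over $\Theta$ is asymptotic to $\omega(\hth)(\tau/n)^{d/2}$,
and the second limit follows.
\end{IEEEproof}

Next we compare $W$ and $R$. At each $\theta$ put $C(u)=A'''(u,u,\cdot)$ and
define the quartic form
\[
Q(u)=A''''(u,u,u,u)-\tfrac32\,C(u)\cdot V^{-1}C(u).
\]
Keep $\theta$ fixed and abbreviate $A'''(\zeta,\zeta,\zeta)$ to $A_3$ and
$A''''(\zeta,\zeta,\zeta,\zeta)$ to $A_4$. Taylor expansion of
$V(\theta+\zeta)$ and of $\xi=\nabla A(\theta+\zeta)-\nabla A(\theta)$
gives, up to $O(|\zeta|^5)$,
\begin{align*}
W&=\zeta\cdot V\zeta+A_3+\tfrac12A_4,\\
R&=\zeta\cdot V\zeta+A_3+\tfrac13A_4+\tfrac14C(\zeta)\cdot V^{-1}C(\zeta).
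\end{align*}
Thus
\begin{equation}\label{eq:WR}
W-R=\tfrac16Q(\zeta)+O(|\zeta|^5).
\end{equation}

The equation $Q=0$ says that $A'''$ is parallel for the Fisher metric.
Hildebrand \cite{Hildebrand} showed that its integrability condition is the
Jordan identity, and he identified the convex, logarithmically homogeneous
solutions with barriers of symmetric cones. The essence of the next lemma is
therefore his. We include a proof because we cannot assume homogeneity.

\begin{lem}\label{lem:jordan}
If $Q=0$ on a non-empty open subset of $\Theta$, then the family is
Gaussian-Wishart.
\end{lem}

\begin{IEEEproof}
Fix $\theta_0$ in the open set. Give $\RR^d$ the inner product
$\langle u,v\rangle=u\cdot V(\theta_0)v$, and define a commutative product
by
\[
2\langle uv,z\rangle=A'''(u,v,z).
\]
The operators $L(u):v\mapsto uv$ are self-adjoint. Put $u^{k+1}=uu^k$. At
$\theta_0$ the equation $Q=0$ reads $A''''(u,u,u,u)=6\langle u^2,u^2\rangle$.
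Polarization gives
\[
A''''(u,u,v,z)=2\langle u^2,vz\rangle+4\langle uv,uz\rangle .
\]
Differentiating $Q(u)=0$ with respect to $\theta$ in the direction $v$, we
get at $\theta_0$
\begin{align*}
A^{(5)}(u,u,u,u,v)&=6A''''(u,u,v,u^2)-12\langle u^2u^2,v\rangle\\
&=24\langle u^4,v\rangle .
\end{align*}
Since $A^{(5)}$ is symmetric, the gradient of
$u\mapsto\langle u^4,u\rangle=\langle u^2,uu^2\rangle$ must be $5u^4$.
Direct differentiation shows that this gradient is $4u^4+u^2u^2$. Hence
$u^2u^2=u^4$, and the derivative of this identity is
\begin{equation}\label{eq:L}
4L(u^2)L(u)=L(u^3)+L(u)L(u^2)+2L(u)^3 .
\end{equation}
Subtracting the adjoint equation shows that $L(u)$ commutes with $L(u^2)$.
So $\RR^d$ is a Jordan algebra, possibly without a unit.

Let $E_0=\{u\mid L(u)=0\}$. All products lie in $E=E_0^\perp$, so $E$ is a
subalgebra. Suppose that $u\in E$ is nilpotent. If $u^k=0$ with $k\ge3$,
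then
\[
\langle u^{k-1},u^{k-1}\rangle=\langle u^k,u^{k-2}\rangle=0 .
\]
By induction $u^2=0$. Then (\ref{eq:L}) gives $L(u)^3=0$, so $L(u)=0$ and
$u=0$. A finite-dimensional real Jordan algebra without non-zero nilpotent
elements is semi-simple and has a unit \cite[Ch.~IV]{Schafer}. Thus $E$ is a
Euclidean Jordan algebra. It is an orthogonal sum of simple ideals
$E_1,\dots,E_k$, and on $E_i$ the inner product equals $\alpha_i\tr(uv)$ for
some $\alpha_i>0$ \cite[Sec.~III.4]{FK}.

Let $e_i$ be the unit and $\Omega_i$ the cone of $E_i$. For
$u=u_0+\dots+u_k$ with $u_i\in e_i-\Omega_i$ for $i\ge1$, put
\[
\tilde A(u)=\tfrac12\langle u_0,u_0\rangle
-\sum_{i=1}^k\alpha_i\big(\ln\det(e_i-u_i)+\tr u_i\big).
\]
Near $0$ the $i$th term contributes $\alpha_i\sum_{j\ge2}\tr(u_i^j)/j$.
Hence $\tilde A$ has the same second and third derivatives at $0$ as $A$ has
at $\theta_0$, and $\tilde A$ satisfies $Q=0$ at $0$. Translations of $u_0$
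and automorphisms of the cones, acting on $e_i-u_i$, are transitive on the
domain of $\tilde A$. They change $\tilde A$ only by affine functions, so
$\tilde A$ satisfies $Q=0$ everywhere.

The equation $Q=0$ expresses all fourth derivatives in terms of second and
third derivatives. By repeated differentiation it determines all Taylor
coefficients of order at least four. Both functions are analytic, so near
$u=0$
\[
A(\theta_0+u)-A(\theta_0)-u\cdot\nabla A(\theta_0)=\tilde A(u).
\]
After an affine bijection, $P_{\theta_0}$ therefore has independent
components. One is Gaussian, and the others have moment generating functions
$\det(e_i-u_i)^{-\alpha_i}$ near $0$. A moment generating function is finite
along a ray up to its first real singularity, so these formulas hold on all
of $e_i-\Omega_i$. The components are thus Wishart distributed. A natural
exponential family is generated by any one of its elements, and the lemma
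follows.
\end{IEEEproof}

\begin{thm}\label{thm:main}
For a natural exponential family on $\RR^d$ with a prior $\pi$, the
following conditions are equivalent.
\begin{enumerate}
\item For all large $n$, we have $p_n=q_n$ for every pair.
\item For all large $n$, we have $\bar p_n=\bar q_n$ for every pair.
\item For every pair, $p_n/q_n\to1$.
\item For every pair, $\bar p_n/\bar q_n\to1$.
\item The prior is proportional to Jeffreys' prior, and $W=R$ for every
pair.
\item The prior is proportional to Jeffreys' prior, and the family is
Gaussian-Wishart.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
Clearly 1) implies 3), and 2) implies 4).

Assume 3) or 4). By (\ref{eq:WR}) we have $W/R=1+O(|\zeta|^2)$, so
Lemma~\ref{lem:ratio} gives
\[
\omega(\theta+\zeta)=\omega(\theta)\big(1+O(|\zeta|^2)\big)
\]
at every $\theta$. Hence $\omega$ is differentiable with derivative zero,
and so it is constant. Lemma~\ref{lem:ratio} now gives $W=R$, which is 5).

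By (\ref{eq:WR}), condition 5) implies $Q=0$, so 6) follows from
Lemma~\ref{lem:jordan}.

Assume 6), fix a pair, and take the affine map $T$ of Lemma~\ref{lem:T}
below. It maps the distribution of $\bar X_n$ to the posterior distribution,
and it maps $\mu+t\xi$ to $\hth-t\zeta$. Its Jacobian is constant, so
$p_n=q_n$. Differentiating $D(x,Ty)=D(y,\theta)$ at $y=x$ gives
\[
-\xi\cdot(Ty-\theta)=\zeta\cdot(y-x)\quad\text{for all }y .
\]
Thus $T$ maps one half-space onto the other, and $\bar p_n=\bar q_n$. This
proves 1) and 2).
\end{IEEEproof}

A \emph{divergence ball} is a set of the form
$\{\theta\mid D(x,\theta)\le r\}$. We say that \emph{the three approaches
agree on divergence balls} if two things hold for all large $n$. First,
$Z_n$ is constant, so that CNML is Bayesian. Second, for every level, the
balls with that probability under Jeffreys' posterior are confidence regions
of exactly that level.

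\begin{cor}\label{cor:mdl}
If frequentist and Bayesian inference agree in any of the senses 1)--4),
then the family is self-conjugated, CNML equals Bayesian prediction with the
same prior, and the three approaches agree on divergence balls.
\end{cor}

\begin{IEEEproof}
The identity $D(x,Ty)=D(y,\theta)$ of Lemma~\ref{lem:T} shows that
$A^*-A\circ T$ is affine. By the same lemma $Z_n$ is constant. Moreover, for
all $x$ and $\theta$, the distribution of $D(\bar X_n,\theta)$ under
$P_\theta$ equals the posterior distribution of $D(x,\cdot)$. This common
distribution therefore depends on neither $x$ nor $\theta$. Its quantiles
are the radii of both the credible balls and the confidence balls.
\end{IEEEproof}

\begin{rem}
The limits in Lemma~\ref{lem:ratio} always exist, so equality for infinitely
many $n$ is enough in 1) and 2). Lindley's theorem for $d=1$ needs only one
sample size. We do not know whether one sample size is enough when $d\ge2$.
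\end{rem}

Theorem~\ref{thm:main} shows that a transitive group does not suffice for
agreement. The Gaussian family with unknown mean and variance has such a
group. But $\Theta$ is a half-plane and $M$ is bounded by a parabola, so the
family is not self-conjugated. No prior makes its one-sided inferences
agree, even asymptotically.

\section{The Gaussian-Wishart families}\label{sec:W}

The facts about Jordan algebras used in this section can be found in
\cite[Ch.~II, III, V and VII]{FK}. Let $E$ be a simple Euclidean Jordan
algebra of rank $r$ and dimension $N=r+ar(r-1)/2$, with cone $\Omega$ and
inner product $\tr(uv)$. The possible cones are
\begin{itemize}
\item the half-line,
\item the Lorentz cones,
\item the positive definite real, complex or quaternionic matrices,
\item the positive definite $3\times3$ octonionic matrices.
\end{itemize}
The \emph{Wishart family} with shape parameter $\alpha>0$ has natural
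parameter $\theta=-\beta$, where $\beta\in\Omega$, and
\[
A(\theta)=-\alpha\ln\det\beta,\qquad \mu=\alpha\beta^{-1}.
\]
By Gindikin's theorem it exists exactly when $\alpha>a(r-1)/2$ or $\alpha$
is one of $a/2,\dots,a(r-1)/2$. The half-line gives the Gamma families. For
$d\le2$ the Gaussian-Wishart families are products of Gaussian and Gamma
families. The first new case, the real $2\times2$ Wishart family, occurs for
$d=3$.

The map in the next lemma is built from the scaling point of Nesterov and
Todd \cite{NT}.

\begin{lem}\label{lem:T}
Consider a Gaussian-Wishart family with Jeffreys' prior. Let $n$ satisfy
$n\alpha>N/r$ for each Wishart factor. Then $Z_n$ is constant. For all
$x\in M$ and $\theta\in\Theta$ there is an affine bijection $T$, mapping $M$
onto $\Theta$, with
\[
T\mu=\hth,\qquad Tx=\theta,\qquad D(x,Ty)=D(y,\theta).
\]
It maps the distribution of $\bar X_n$ under $P_\theta$ to the posterior
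distribution given $x$.
\end{lem}

\begin{IEEEproof}
The statement is preserved under products and affine bijections, so we may
treat one factor at a time. For the standard Gaussian location family take
$Ty=x+\theta-y$.

For a Wishart family let $\PP(z)=2L(z)^2-L(z^2)$ be the quadratic
representation. For $z\in\Omega$ it is a self-adjoint automorphism of
$\Omega$, and
\begin{align*}
\det(\PP(z)y)&=\det(z)^2\det y,\\
(\PP(z)y)^{-1}&=\PP(z)^{-1}y^{-1}.
\end{align*}
The divergence is
\[
D(y,-\beta)=\tr(\beta y)-\alpha\ln(\det\beta\,\det y)+\text{const}.
\]
The Hessian of $A$ is $\alpha\PP(\beta)^{-1}$, so Jeffreys' prior is
proportional to the invariant measure $\det(\beta)^{-N/r}\dd\beta$. The
substitution $\beta\mapsto\PP(x^{1/2})\beta$ in (\ref{eq:Z}) shows that
$Z_n$ is constant. The density of $\bar X_n$ and the posterior density of
$\beta'=-\theta'$ are proportional to
\begin{equation}\label{eq:two}
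\det(y)^{n\alpha-\frac Nr}e^{-n\tr(\beta y)},\quad
\det(\beta')^{n\alpha-\frac Nr}e^{-n\tr(x\beta')}.
\end{equation}

Put $z=\PP(x^{-1/2})\big(\PP(x^{1/2})\beta\big)^{1/2}$. The fundamental
formula $\PP(\PP(u)v)=\PP(u)\PP(v)\PP(u)$ gives $\PP(z)x=\beta$. Taking
inverses gives $\PP(z)\beta^{-1}=x^{-1}$. Hence $T=-\PP(z)$ satisfies
$Tx=\theta$ and $T\mu=-\alpha x^{-1}=\hth$. For $\beta'=\PP(z)y$ we have
\[
\tr(x\beta')=\tr(\beta y),\qquad \det\beta'\,\det x=\det\beta\,\det y .
\]
Therefore $T$ preserves the divergence and maps the first density in
(\ref{eq:two}) to the second.
\end{IEEEproof}

In these families the posterior distribution is an affine copy of the
sampling distribution, with the roles of data and parameter exchanged. Any
measure of evidence that is invariant under affine maps thus has the same
frequentist and Bayesian value.

\section{The Gaussian concentration families}

We now ask whether agreement on divergence balls already gives the
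conclusion of Theorem~\ref{thm:main}. Such balls average over directions,
and the next lemma shows that they detect the average of $Q$. The
calculation is a comparison of the frequentist and Bayesian Bartlett
corrections \cite{BickelGhosh}.

\begin{lem}\label{lem:mean}
If the three approaches agree on divergence balls, then at every $\theta$
the form $Q$ has mean zero on the unit sphere of the Fisher metric.
\end{lem}

\begin{IEEEproof}
Let $n$ be large and write $Z_n(x)=C_n$. Under Jeffreys' posterior the $k$th
moment of $e^{-D(x,\cdot)}$ is $C_{n+k}/C_n$. So the posterior distribution
of $D(x,\cdot)$, which is continuous, does not depend on $x$. Exact coverage
at all levels means that $D(\bar X_n,\theta)$ has the same distribution
under $P_\theta$. We compare the two mean values when $x=\mu$, using
coordinates in which $V(\theta)$ is the identity.

The cumulants of $\bar X_n$ are $A^{(k)}(\theta)/n^{k-1}$. Since $Z_n$ is
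constant, the posterior has cumulant generating function
$\eta\mapsto n(A^*(x+\eta/n)-A^*(x))$. Its cumulants are therefore
$A^{*(k)}(x)/n^{k-1}$. Taylor expansion of $D(\cdot,\theta)$ at $\mu$ shows
that the frequentist mean is
\[
\frac d{2n}+\frac1{n^2}\Big(\frac16\sum A^*_{ijk}A_{ijk}
+\frac18\sum A^*_{iijj}\Big)+O(n^{-5/2}),
\]
where subscripts denote partial derivatives. The complement of a fixed
neighborhood contributes only an exponentially small amount, by Chernoff's
bound and the boundedness of the second moment of $D$.

The posterior mean has the same expansion with $A$ and $A^*$ exchanged.
Hence $\sum A_{iijj}=\sum A^*_{iijj}$. Differentiating
$(A^*)''=V^{-1}$ twice gives
\[
(A^*)''''(u,u,u,u)=-A''''(u,u,u,u)+3|C(u)|^2 ,
\]
so the quartic form of $A''''-(A^*)''''$ is $2Q$. The double trace of a
symmetric 4-tensor is a positive multiple of the spherical mean of its
quartic form, and the lemma follows.
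\end{IEEEproof}

By a \emph{concentration family} we mean a family obtained from a
Gaussian-Wishart family by restricting the natural parameter to an affine
subspace. This class contains all Gaussian models with linear restrictions
on the inverse co-variance matrix, and in particular all Gaussian graphical
models.

\begin{thm}\label{thm:conc}
In a concentration family $R\le W$ for every pair. The three approaches
agree on divergence balls if and only if the family is Gaussian-Wishart.
\end{thm}

\begin{IEEEproof}
Regard $\theta$ and $\hth$ as parameters of the surrounding Gaussian-Wishart
family. The value of $W$ is the same in both families. In either family
\[
R=\max_u\big(2u\cdot\xi-u\cdot V(\theta)u\big),
\]
where for the smaller family $u$ is restricted to a linear subspace. In the
surrounding family $R=W$ by Theorem~\ref{thm:main}, so in the smaller family
$R\le W$. By (\ref{eq:WR}) we get $Q\ge0$. If the three approaches agree on
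divergence balls, Lemma~\ref{lem:mean} gives $Q=0$, and
Lemma~\ref{lem:jordan} applies. The converse is Corollary~\ref{cor:mdl}.
\end{IEEEproof}

For Jeffreys' prior the limits in Lemma~\ref{lem:ratio} are thus at most $1$
in these models. Any asymptotic disagreement goes in the same direction: the
$p$-value is the smaller number.

Consider centered Gaussian distributions whose inverse co-variance matrix
lies in a linear space $\mathcal L$ that contains the identity. At the
identity, $Q(u)$ is a positive multiple of the squared distance from the
matrix $u^2$ to $\mathcal L$. So agreement requires $\mathcal L$ to be
closed under squaring, which gives the models studied by Jensen
\cite{Jensen}. In a graphical model the three approaches agree if and only
if the graph is a disjoint union of complete graphs.

\section{The Gamma regression family}

In general $Q$ can change sign, and then divergence balls may fail to detect
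it. We give an example with the hierarchical structure of the reproductive
families in \cite{BNB}.

Fix $l\ge2$ and $\alpha>1$. The parameters are $a,b_1,\dots,b_l>0$ and
$w\in\mathbb C=\RR^2$. Let $s_j\sim\Gamma(\alpha,b_j)$ and
$y\sim\Gamma(\alpha-1,a)$ be independent, and put $S=\sum s_j$. Given these
variables, let $v$ be complex Gaussian with density proportional to
$\exp(-aS|v-w|^2)$. One may think of $v$ as an estimated regression
coefficient, of $y$ as a residual sum of squares, and of $s_j$ as the sum of
squares of a random design in stratum $j$.

The joint density is proportional to
\[
a^\alpha\prod b_j^\alpha\cdot y^{\alpha-2}S\prod s_j^{\alpha-1}\cdot
e^{-ay-\sum b_js_j-aS|v-w|^2}.
\]
This is a natural exponential family of dimension $d=l+3$ with
\begin{align*}
x&=\big(y+S|v|^2,\ (s_j)_j,\ Sv\big),\\
\theta&=\big(-a,\ (-b_j-a|w|^2)_j,\ 2aw\big),
\end{align*}
and $A=-\alpha\ln a-\alpha\sum\ln b_j$. The function $A$ tends to infinity
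at the boundary of this parameter set, so the set is all of $\Theta$ and the
family is steep.

\begin{thm}\label{thm:ex}
In the Gamma regression family the three approaches agree on divergence
balls for all $n\ge1$. The family is not self-conjugated, and no group of
transformations of the sample space permutes its elements transitively.
\end{thm}

\begin{IEEEproof}
We use $(y,s,v)$ as coordinates on $M$. The maximum likelihood estimate is
$(a,b_j,w)=(\alpha/y,\alpha/s_j,v)$. With
$\phi(t)=t-\alpha-\alpha\ln(t/\alpha)$ we get
\[
D(x,\theta)=\phi(ay)+\sum\phi(b_js_j)+aS|v-w|^2 .
\]
Put $B=\sum1/b_j$. Expanding $D$ to second order gives the Fisher metric
\begin{equation}\label{eq:metric}
\alpha(\mathrm d\ln a)^2+\alpha\sum(\mathrm d\ln b_j)^2
+2\alpha aB\,|\mathrm dw|^2 .
\end{equation}
Let $\nu$ be its volume measure divided by $2\alpha^{d/2}$. Thus $\nu$ is
Jeffreys' prior up to a constant. Let $\nu^*$ be the image of $\nu$ on $M$
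under $\nabla A$. Explicitly,
\begin{align*}
\mathrm d\nu&=aB\,\frac{\mathrm da}{a}\prod\frac{\mathrm db_j}{b_j}\dd w,\\
\mathrm d\nu^*&=\frac Sy\,\frac{\mathrm dy}{y}\prod\frac{\mathrm ds_j}{s_j}\dd v .
\end{align*}
Put $\gamma_n=\int_0^\infty e^{-n\phi(t)}t^{-1}\dd t$, and note that
\begin{equation}\label{eq:inv}
\int_0^\infty e^{-n\phi(t)}t^{-2}\dd t=\frac{n\gamma_n}{n\alpha-1}.
\end{equation}

We integrate $e^{-nD}$ with respect to each of the two measures. In both
cases the Gaussian integral gives $\tau/(2naS)$. For $\nu^*$ this leaves the
factor $\frac{\tau}{2n}\cdot\frac1{ay}$. For $\nu$ it leaves the factor
\[
\frac{\tau}{2n}\cdot\frac BS=\frac{\tau}{2n}\sum_j\frac{s_j}{S}\cdot\frac1{b_js_j}.
\]
The weights $s_j/S$ sum to $1$. By (\ref{eq:inv}) we therefore get, for all
$x$, $\theta$ and $n\ge1$,
\begin{equation}\label{eq:double}
\int_\Theta e^{-nD(x,\cdot)}\dd\nu=\int_Me^{-nD(\cdot,\theta)}\dd\nu^*=K_n,
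\end{equation}
where $K_n=\tau\gamma_n^{l+1}/(2(n\alpha-1))$.

The first integral in (\ref{eq:double}) shows that $Z_n$ is constant. The
second shows that the measure $e^{-nA^*}\nu^*/K_n$ has Laplace transform
$e^{nA(\theta)}$ at $n\theta$. By uniqueness of Laplace transforms,
$\bar X_n$ has distribution $e^{-nD(\cdot,\theta)}\nu^*/K_n$. Hence $e^{-D}$
has $k$th moment $K_{n+k}/K_n$ under both the sampling distribution and the
posterior. It is bounded, so the two distributions of $D$ are equal, and the
credible balls are exact confidence regions.

Since $l\ge2$, the boundary of $M$ contains a relatively open piece of the
hyperplane $s_1=0$. If we write $\theta=(-a,(-c_j)_j,\eta)$, the boundary of
$\Theta$ lies in the union of the irreducible quadrics $4ac_j=|\eta|^2$, so
it contains no such piece. No affine bijection maps $M$ onto $\Theta$, and
the family is not self-conjugated.

A transformation that permutes the elements of the family preserves
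information divergence, so it is an isometry of the Fisher metric. The
metric (\ref{eq:metric}) is a warped product with a flat base and a flat
2-dimensional fiber. With $h=\ln(aB)$ its scalar curvature is
$-2\Delta h-\frac32|\nabla h|^2$, where the derivatives are taken on the
base. Put $\rho=\sum(b_jB)^{-2}$. Then $\alpha\Delta h=1-\rho$ and
$\alpha|\nabla h|^2=1+\rho$, so the scalar curvature is
$(\rho-7)/(2\alpha)$. This is not constant when $l\ge2$, so the isometries
do not act transitively.
\end{IEEEproof}

Equation (\ref{eq:double}) says that the renormalized saddle point
approximation is exact both for the family and for its conjugated family,
with the same normalizing constants. For divergence balls this does the work
that self-conjugation does in \cite{Harremoes}, and we have not classified
all families with this property. By Theorem~\ref{thm:main} the agreement in
the Gamma regression family ends as soon as a one-sided question is asked.
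Only the Gaussian-Wishart families pass that test.

\end{document}
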